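# Parsimony Criteria For Inductive Inference Need No Ordinal Beyond $\omega^3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ambainis, Case, Jain and Suraj attached a learning criterion $\mathbf{Lim}_u\mathbf{Mex}$ to each notation $u$ in Kleene's $O$. It requires final programs to be within a factor of minimal size, where the factor is computed in the limit while counting down from $u$. They obtained strict hierarchies of these criteria of every constructive length. We ask how large an ordinal is needed to name a given criterion *exactly*, and we call the least such ordinal its rank. The ranks that occur are shown to be precisely $0$, $\omega$, $\omega^2\cdot k$ for $1\le k<\omega$, and $\omega^3$. Thus no criterion makes its first appearance beyond $\omega^3$. Every level of their Strong Hierarchy from $\omega^2$ on has rank $\omega^2$. The union of the levels below any limit exponent is itself a criterion, and it has rank $\omega^3$.

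**Keywords:** Computational Learning Theory, Minimal Size Program, Constructive Ordinal Notations, Ershov Hierarchy.

## 1 Introduction

This paper concerns the learning in the limit of small programs for computable functions.

Section 1.1 recalls how ordinal notations measure parsimony. Section 1.2 poses our question and relates it to earlier work, and Section 1.3 describes the answer. Section 2 translates the question into one about well-orders. The main theorems are proved in Section 3, and Section 4 has a further result and open questions.

### 1.1 Parsimony Measured By Ordinal Notations

A machine $\mathbf{Ex}$-identifies a computable function $f$ if, when fed the values of $f$, it converges to a program for $f$ [Gol67]. Freivalds' criterion $\mathbf{Mex}$ [Fre75, Che82] also demands that this program be bounded by a computable function, the *parsimony factor*, of the least program for $f$. This demand costs learning power [Kin74].

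Ambainis, Case, Jain and Suraj [ACJS04] let the parsimony factor be computed with mind changes, which are counted down from a notation $u\in O$ as in [FS93]. We call the resulting classes $\mathbf{Lim}_u\mathbf{Mex}$ the *parsimony criteria*. Their Strong Hierarchy Theorem shows that, if $w$ is a notation for $\omega$, then $\mathbf{Lim}_{w^v}\mathbf{Mex}$ increases strictly with $v$ along every path in $O$.

### 1.2 The Rank of a Criterion

One criterion may have many notations. Its *rank* is the least ordinal denoted by any of them. *Which ordinals are ranks?*

It is well known that notations begin to matter at $\omega^2$. Ershov [Ers68, Ers70] showed that every $\Delta^0_2$ set enters his hierarchy at some notation for $\omega^2$, and that a suitable path of length $\omega^3$ collects all $\Delta^0_2$ sets. Dependence on notations has since been studied for the mind changes of learners [Amb95] and for jumps of equivalence relations [AS22]. Downey and Greenberg [DG20] avoid it by using canonical notations. The result closest to ours is [ACJS04, Theorem 54], which rests on a theorem of Case and Suraj. It says that each class of functions learnable with a lim-computable parsimony factor belongs to $\mathbf{Lim}_v\mathbf{Mex}$ for some notation $v$ for $\omega^2$.

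The theorems of Ershov and of [ACJS04] supply a small notation with *at least* a prescribed power. They do not limit what else that notation can do, so they give no bound on ranks. We need a small notation with the prescribed power and no more.

### 1.3 Informal Summary of Results

By the Collapse Theorem (Theorem 18), every parsimony criterion equals $\mathbf{Lim}_v\mathbf{Mex}$ for a notation $v$ for an ordinal $\le\omega^3$. By the Rank Theorem (Theorem 23), the ranks are exactly
$$0,\quad \omega,\quad \omega^2,\quad \omega^2\cdot2,\quad \omega^2\cdot3,\quad\ldots,\quad \omega^3 .$$

The upper bound takes two steps. We first write each criterion given by a notation for an ordinal $\ge\omega^2$ as an effective union of criteria given by notations for $\omega^2$. We then pack these into one notation for $\omega^3$, in such a way that no countdown gains from passing through several of them. This also gives a Union Theorem (Theorem 17), named after that of McCreight and Meyer for complexity classes [MM69].

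Rank is not monotone under inclusion. By Theorems 22 and 24, in the chain
$$\mathbf{Lim}_{w^{\underline2}}\mathbf{Mex}\subset\mathbf{Lim}_{w^{\underline3}}\mathbf{Mex}\subset\cdots\subset\bigcup_n\mathbf{Lim}_{w^{\underline n}}\mathbf{Mex}\subset\mathbf{Lim}_{w^w}\mathbf{Mex},$$
the union is a parsimony criterion of rank $\omega^3$, and every other term has rank $\omega^2$.

## 2 Preliminaries

### 2.1 Notation and Known Results

Unexplained notation follows [Rog67, ACJS04]. $N$ is the set of natural numbers, and $\subset$ denotes proper inclusion. We fix an acceptable programming system $\varphi$ with Blum measure $\Phi$. $\mathrm{MinProg}(f)$ is the least program for $f$, and $f[t]$ is the sequence of the first $t$ values of $f$. For $u\in O$, $|u|$ is the ordinal denoted by $u$. The notation for $n\in N$ is $\underline n$. Throughout, $w$ is a notation for $\omega$, and $w^v$ abbreviates the notational power $\{w^v\}_o$ of [ACJS04].

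**Definition 1**

(a) $g$ is *$\lim_u$-computable* if $g(x)=\lim_t h(x,t)$ for a computable $h$ with the following property. There is a computable $F$, with $F(x,t+1)\le_o F(x,t)\le_o u$, such that $F(x,t+1)<_oF(x,t)$ whenever $h(x,t+1)\ne h(x,t)$.

(b) For non-decreasing $g$ and a learning machine $\mathbf M$, $g\text{-}\mathbf{Mex}(\mathbf M)$ is the set of computable $f$ such that $\mathbf M(f[t])$ converges to a program for $f$ that is $\le g(\mathrm{MinProg}(f))$.

(c) $\mathcal S\in\mathbf{Lim}_u\mathbf{Mex}$ if $\mathcal S\subseteq g\text{-}\mathbf{Mex}(\mathbf M)$ for some $\mathbf M$ and some non-decreasing $\lim_u$-computable $g$.

(d) The *rank* of $\mathbf{Lim}_u\mathbf{Mex}$ is $\min\{|v| : \mathbf{Lim}_v\mathbf{Mex}=\mathbf{Lim}_u\mathbf{Mex}\}$.

**Fact 2 ([ACJS04, Theorems 17 and 22, Corollary 39, Claim 36])**

(a) *The map $v\mapsto w^v$ is computable and $<_o$-increasing. Also $|w^v|=\omega^{|v|}$ and $w^{\underline1}=w$.*

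(b) *If $|u|$ is finite, then $\mathbf{Lim}_u\mathbf{Mex}=\mathbf{Mex}$.*

(c) *If $u<_ow^v$, then $\mathbf{Lim}_u\mathbf{Mex}\subset\mathbf{Lim}_{w^v}\mathbf{Mex}$.*

(d) *The set $\{z: z<_ow^v\}$ is closed under a computable, associative and commutative natural sum $\oplus$. This sum has identity $\underline0$ and is strictly $<_o$-increasing in each argument.*

### 2.2 Orders and Procedures

An *order* is a non-empty well-order whose domain and ordering relation are c.e. A sequence of orders is *uniform* if these are uniformly c.e. We write $k$ for the $k$-element order and $\omega$ for $N$ in its usual order. $A+B$ is $A$ followed by $B$. The order $\omega\cdot A$ is $A\times N$, ordered lexicographically, and $a$ is called the *block* of $(a,c)$.

**Definition 3** Let $W$ be an order.

(a) A *$W$-procedure* $P$ is an algorithm whose *run* on each input emits a sequence of pairs (*guess*, *counter*). The guesses are in $N$, and the counters strictly decrease in $W$. The sequence is necessarily finite, but the run need not halt.

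(b) $P$ is *total* if every run emits something. Then $P(x)$ denotes the last guess on input $x$. $P$ *bounds* $g$ if $P$ is total and $P(x)\ge g(x)$ for all $x$.

(c) $D(W)$ is the set of non-decreasing $g:N\to N$ bounded by some $W$-procedure. For an order $A$, $J(A)=D(\omega\cdot A)$.

Let $W(u)$ be the order $\{z:z\le_ou\}$. The $\lim_u$-computable functions are exactly the functions $x\mapsto P(x)$ for total $W(u)$-procedures $P$.

Any algorithm can be turned into an $\omega\cdot A$-procedure. We hold back each pair until its block has appeared in $A$, and then suppress it unless its counter is below all those already emitted. This gives, uniformly in $A$, a list $P^A_0,P^A_1,\ldots$ that contains every $\omega\cdot A$-procedure up to delay. The list can be simulated while $A$ is under construction, with finitely many emissions at each stage. We write $H^A_e$ for the total $\omega\cdot(A+1)$-procedure that first guesses $0$ in the top block and then follows $P^A_e$.

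Part (b) of the next lemma is the idea behind [ACJS04, Lemma 20].

**Lemma 4**

(a) *If $A$ embeds computably in $B$, then $D(A)\subseteq D(B)$ and $J(A)\subseteq J(B)$.*

(b) *Suppose a $W$-procedure $P$ bounds a non-decreasing $g$, and $I$ is a c.e. interval of $W$. If infinitely many runs emit a counter in $I$, and only finitely many emit one below $I$, then $g\in D(I)$.*

(c) *$D(A+B)=D(A)\cup D(B)$ and $J(A+B)=J(A)\cup J(B)$.*

(d) *$J(k)=J(1)\subseteq J(A)$ for all finite $k\geq 1$ and all $A$. If $A$ is infinite, then $J(\omega)\subseteq J(A)$.*

PROOF. Part (a) is clear. For (b), on input $x$, search for a $y\ge x$ beyond the finitely many exceptions whose run emits a counter in $I$. Copy that run from this emission on. The last guess is $P(y)\ge g(y)\ge g(x)$.

For (c), apply (b) to $A$ if infinitely many runs reach $A$, and to $B$ otherwise. Part (d) follows from (a) and (c), since an infinite order has a c.e. initial segment of type $\omega$, and hence a computable increasing sequence. □

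**Lemma 5** *Suppose an $\omega\cdot A$-procedure bounds a non-decreasing $g$. Suppose that, as a run enters each of its blocks, we can effectively give that block a name in $B$ below all earlier names in the run. Then $g\in J(B)$. If up to $k$ blocks of the run may instead be left unnamed, where $k$ is computed at the run's first emission, then $g\in J(B+\omega)$.*

PROOF. In the first case, replace each block by its name. In the second, list $k$ elements of the summand $\omega$ in decreasing order, followed by the names as they are given. When the run enters its $t$-th block, this list has a $t$-th term. Replace the block by that term. □

**Lemma 6** *Every $g\in J(A)$ is bounded by an $\omega\cdot A$-procedure $Q$ such that $x\mapsto Q(x)$ is non-decreasing and the guesses within each run are non-decreasing.*

PROOF. Let $P$ bound $g$, and count the stages of each run from its first emission. Let $(a_s(y),c_s(y))$ be the counter of run $y$ at stage $s$. Let $G_s(y)$ be the maximum of $y$ and the guesses of run $y$ so far.

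Say that $x$ is *refreshed* at stage $s\ge x$ if either $s=x$, or $s>x$ and $G_s(y)>b_{s-1}(x)$ for all $y\in[x,s]$. In that case put $b_s(x)=\max_{y\le s}G_s(y)$. Otherwise put $b_s(x)=b_{s-1}(x)$. Then:

$(*)$ If $x\le y\le t<s$ and $x$ is refreshed at both $t$ and $s$, then run $y$ emits at some stage in $(t,s]$.

Taking $y=x$, we see that $b(x)=\lim_s b_s(x)$ exists. For each large $s$, some $y\ge x$ has $y\le G_s(y)\le b(x)$. One such $y$ occurs for infinitely many $s$, so $b(x)\ge P(y)\ge g(x)$.

On input $y$, at stage $s\ge y$, let $Q$ have guess $\max_{x\le y}b_s(x)$ and counter $(a_s(y),\,(y+2)c_s(y)+d_s)$. Here $d_s\le y+1$ is the number of $x\le y$ not refreshed at any stage in $[y,s]$ at which run $y$ had its present counter. This counter never increases. By $(*)$, it decreases whenever the guess changes. □

### 2.3 From Criteria to Orders

Suppose $|u|\ge\omega$. Compute the greatest limit notation $u'\le_ou$, and let $A(u)$ consist of $\underline0$ and the limit notations $<_ou'$. The map $(a,c)\mapsto a+_o\underline c$ identifies $\omega\cdot A(u)$ with $\{z:z<_ou'\}$. By Lemma 4(a) and (c), $D(W(u))=J(A(u))$.

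For an order $A$, let $\mathbf{Mex}[A]$ be the set of all $\mathcal S$ such that $\mathcal S\subseteq g\text{-}\mathbf{Mex}(\mathbf M)$ for some $\mathbf M$ and some $g\in J(A)$.

**Lemma 7**

(a) *If $|u|\ge\omega$, then $\mathbf{Lim}_u\mathbf{Mex}=\mathbf{Mex}[A(u)]$.*

(b) *If $L$ is an order of type $\alpha$, then $J(A(u))=J(L)$ for some notation $u$ for $\omega\cdot\alpha$.*

PROOF. Part (a) follows from $D(W(u))=J(A(u))$ and Lemma 6.

Part (b) is the standard conversion of orders into notations. Let $\bot$ and $\top$ be the least and greatest elements of $L+1$. By the recursion theorem, define $\nu$ on $\omega\cdot(L+1)$ as follows. Put $\nu(\bot,0)=1$ and $\nu(l,c+1)=2^{\nu(l,c)}$. For $l>\bot$, put $\nu(l,0)=3\cdot5^e$, where $\varphi_e(n)=\nu(l_n,n)$ and $l_n$ is the greatest element below $l$ among $\bot$ and the first $n$ enumerated elements.

The pairs $(l_n,n)$ increase and are cofinal below $(l,0)$. By transfinite induction, $\nu(z)\in O$, and $\nu$ maps the predecessors of $z$ isomorphically onto those of $\nu(z)$. Take $u=\nu(\top,0)$. □

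The next lemma is needed only for lower bounds on ranks. Its diagonalization is adapted from [ACJS04, Lemma 30].

**Lemma 8** *$\mathbf{Mex}[A]\subseteq\mathbf{Mex}[B]$ if and only if $J(A)\subseteq J(B)$.*

PROOF. The "if" part is immediate. Suppose $\mathbf{Mex}[A]\subseteq\mathbf{Mex}[B]$ and $g\in J(A)$. Read function values as pairs. Let $\mathcal S$ be the set of computable $f$ such that the first component of $f(x)$ converges to a program for $f$ that is $\le g(\mathrm{MinProg}(f))$. Then $\mathcal S\in\mathbf{Mex}[A]$. Hence $\mathcal S\subseteq Q\text{-}\mathbf{Mex}(\mathbf M)$ for some $\mathbf M$ and some $\omega\cdot B$-procedure $Q$ as in Lemma 6. Let $Q_t(e)$ be the guess of run $e$, $t$ steps after its first emission.

By the recursion theorem, there is a computable $p$ such that the programs $p(n,j)$ behave as follows. Fix $n$, write $e=p(n,0)$, put $\varphi_e(0)=n$, and start phase 1.

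*Phase $j$.* Let $f_j$ be the part of $\varphi_e$ defined so far, followed by the constant value $\langle p(n,j),0\rangle$. Put $\varphi_{p(n,j)}=f_j$. For $t=0,1,\ldots$, let $i=\mathbf M(f_j[t])$, and let $\ell$ be the least argument on which $\varphi_e$ is still undefined.

1. If $i>Q_t(e)$, put $\varphi_e(\ell)=f_j(\ell)$.
2. If $i\le Q_t(e)$, $i$ is not cancelled, and $\Phi_i(\ell)\le t$, then put $\varphi_e(\ell)=\varphi_i(\ell)+1$, cancel $i$, and go to phase $j+1$.

Only programs $\le Q(e)$ are cancelled, so there is a last phase $j\le Q(e)+2$. Let $f^n=f_j$. Suppose $\mathbf M$ converges on $f^n$ to a program $i$ for $f^n$. Then $i$ is not cancelled. If $i\le Q(e)$, then $\ell$ is eventually constant and step 2 ends the phase, which is impossible. So $i>Q(e)$. Then step 1 makes $\varphi_e=f^n$, and $i>Q(\mathrm{MinProg}(f^n))$.

Hence $f^n\notin\mathcal S$, which means that $g(\mathrm{MinProg}(f^n))<p(n,j)$. The functions $f^0,\ldots,f^x$ are distinct, so one of them has least program $\ge x$. With $q(x)=\max_{n\le x}p(n,0)$, we get
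$$g(x)\le\max\{p(n,j): n\le x,\ j\le Q(q(x))+2\}.$$
The right side is computed by an $\omega\cdot B$-procedure that follows run $q(x)$ of $Q$. So $g\in J(B)$. □

## 3 Main Results

We first show that a single procedure can be accommodated in an order of type $\omega$ without adding power. Giving each run a private copy of its blocks would duplicate blocks, and other procedures could exploit the duplicates. Instead we represent each block only once, and we let later runs work at greater and greater heights.

**Lemma 9 (Decomposition Lemma)** *Uniformly in an order $A$ and a total $\omega\cdot A$-procedure $P$, one can construct an order $L$ of type $\omega$ such that*

(a) *every non-decreasing $g$ bounded by $P$ is in $J(L)$, and*

(b) *$J(L)\subseteq J(A+\omega)$.*

PROOF OF LEMMA 9. Let $a_s(y)$ be the block of run $y$, $s$ steps after its first emission. For $x\le s$, put $a^*_s(x)=\min\{a_s(y):x\le y\le s\}$.

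We move *markers* in $A$. At stage $s$, markers $x=0,\ldots,s-1$, in that order, go to $a^*_s(x)$. Then marker $s$ is introduced at $a^*_s(s)$. Each marker moves only downward, and hence finitely often. At every moment, if $x<z$, then marker $x$ is at or below marker $z$.

Let $V$ be the finite set of elements of $A$ that markers have occupied so far. Let $\mathrm{ht}(a)$ be the present number of elements of $V$ below $a$. Starting with $L=\emptyset$ and $R_{-1}=0$, build $L$ by two rules.

1. Just before marker $z$ is introduced, put $R_z=\mathrm{card}(L)+1$. Add $R_z-R_{z-1}$ *blank* elements at the top of $L$, and call the highest of them $t_z$.
2. When marker $z$ arrives at, or is introduced at, some $a\notin V$, insert into $L$ a new element with *label* $a$, so that exactly $\mathrm{ht}(a)+R_z$ elements lie below it. Add $a$ to $V$.

The rules maintain $\mathrm{card}(L)=\mathrm{card}(V)+R_z$ for the latest $R_z$. Hence the $R_z$ strictly increase, and rule 2 can always be carried out. Let $L^n=\{l\in L:l\le t_n\}$. It contains exactly $R_n$ blanks.

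**Claim 10** *Each $L^n$ is finite. Hence $L$ has type $\omega$.*

PROOF. Suppose a marker $z>n$ inserts an element $l$ with label $a$ into $L^n$, and let $i=\mathrm{ht}(a)$. Just before this, $L^n$ has more than $i+R_z$ elements. When $R_z$ was defined, it had fewer than $R_z$. So more than $i$ elements have entered $L^n$ since then. They have distinct labels in $V$, and only $i$ elements of $V$ are below $a$. Therefore one of them has a label above $a$. Choose one such element as the *parent* of $l$.

The labelled elements of $L^n$ now form a forest. Its roots are inserted by markers $\le n$, so there are finitely many. The children of an element $l'$ are inserted by markers $z$ for which $R_z$ was defined before $l'$ was inserted. So $l'$ has finitely many children. Labels decrease along branches, so there is no infinite branch. By König's Lemma the forest is finite. Finally, $L$ is infinite and is the union of the $L^n$. □ (CLAIM 10)

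If marker $z$ is at $a$, its *shadow* is the element of $L$ that presently has exactly $\mathrm{ht}(a)+R_z$ elements below it.

**Claim 11** *The shadow of a marker strictly descends when that marker moves, and is otherwise unchanged.*

PROOF. Let marker $z$ be at $a$. Blanks added at the top do not affect its shadow. Nor do moves of other markers to elements already in $V$.

Suppose marker $y\ne z$ reaches $a'\notin V$. If $y<z$, then $a'<a$ and $\mathrm{ht}(a')+R_y<\mathrm{ht}(a)+R_z$. The new element goes below the shadow, and $\mathrm{ht}(a)$ increases by one, so the shadow is unchanged. If $y>z$, then $a'>a$ and $\mathrm{ht}(a')+R_y>\mathrm{ht}(a)+R_z$. The new element goes above the shadow, and $\mathrm{ht}(a)$ is unchanged.

Suppose marker $z$ itself moves to $a'<a$. If $a'\in V$, then $\mathrm{ht}(a')<\mathrm{ht}(a)$, so the shadow descends. Otherwise $\mathrm{ht}(a')\le\mathrm{ht}(a)$, so the new element goes below the old shadow and becomes the new shadow. □ (CLAIM 11)

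We prove (a). On input $x$, from stage $x$ on, keep some $y\in[x,s]$ with $a_s(y)=a^*_s(x)$, changing $y$ only when marker $x$ moves. Copy the present guess and counter of run $y$, but replace the block by the shadow of marker $x$. By Claim 11 this is an $\omega\cdot L$-procedure. Its last guess is $P(y)\ge g(x)$ for some $y\ge x$.

We prove (b). Consider a run of any $\omega\cdot L$-procedure, and find $n$ such that its first block is in $L^n$. At any later moment, let $T\subseteq A+\omega$ consist of the labels now in $L^n$ and the first $R_n$ elements of the summand $\omega$. Then $T$ and $L^n$ have the same size. Let $\pi:L^n\to T$ be the order isomorphism at that moment.

When an element with label $a$ enters $L^n$, at least $\mathrm{ht}(a)$ elements of $L^n$ are below it. At most $\mathrm{ht}(a)$ elements of $T$ are below $a$. So, for an older element $l$, the value $\pi(l)$ is unchanged if $l$ is above the new element, and it does not increase if $l$ is below. Thus $\pi(l)$ never increases with time.

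Name each block $l$ of the run by the value of $\pi(l)$ at the time the run enters it. These names strictly decrease, and Lemma 5 applies. □ (LEMMA 9)

**Corollary 12** *Uniformly in an order $A$, there is a uniform sequence of orders $L_e$ of type $\omega$ with $J(A)\subseteq\bigcup_eJ(L_e)\subseteq J(A)\cup J(\omega)$.*

PROOF. Apply Lemma 9 to $A+1$ and each $H^A_e$, and use Lemma 4. □

We next put the $L_e$ back together. Simply adding them would let a countdown use the growth of many of them in turn. We therefore stop a copy from growing when a run comes near it, and start again higher up. A run that meets a large stopped copy still gains something. The order $B$ in the next lemma pays for that gain.

**Lemma 13 (Assembly Lemma)** *Let $L_0,L_1,\ldots$ be a uniform sequence of orders of type $\omega$, and let $B$ be an order of type $\omega^2$. Then there is an order $L$ of type $\omega^2$ with*
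$$\bigcup_iJ(L_i)\ \subseteq\ J(L)\ \subseteq\ J(B)\cup\bigcup_iJ(L_i).$$

PROOF OF LEMMA 13. Cut $B$ along a computable increasing cofinal sequence, so that $B=B_0+B_1+\cdots$. Infinitely many $B_r$ are infinite, though we may be unable to tell which.

We build $L$ as a sum $K_0+K_1+\cdots$ of possibly empty *rows*. Row $r$ has a *worker* $(i,S)$ for each $i\le r$ and each $S\subseteq\{0,\ldots,r\}$. Let $N_r$ be the number of these workers.

A row is a sum of *pieces*, arranged in the order in which they were opened. Each worker of row $r$ opens an empty piece at stage $r$. From then on it always has one open piece, in which it builds a copy of $L_i$ element by element. To *restart* a worker is to close its piece forever and open an empty one at the top of the row, where the copy begins afresh.

Write $P_j$ for $P^L_j$. A run *visits* row $r$ if it emits a counter whose block is in $K_r$.

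*Stage $s$.* Advance the simulation of the $P_j$. Then, for each row $r\le s$, do the following.

1. Consider each triple $(j,x,r)$ not yet *served* such that $j\le r$ and run $x$ of $P_j$ has visited row $r$. Serve it if at least $2j$ of the sets $B_q$, $q<r$, now have more than $x$ elements. To serve it, restart every worker $(i,S)$ of row $r$ with $j\notin S$.
2. Consider each worker $(i,S)$ of row $r$, and let $m$ be the number of elements it has added to all its pieces so far. It adds one more element provided that
   - $B_r$ now has at least $(m+1)N_r$ elements, and
   - for every $j\in S$, at least $m+1$ runs of $P_j$ have visited rows below $r$.

*End of stage $s$.*

At every stage, $K_r$ has no more elements than have appeared in $B_r$. Let $\rho_j$ be the least $r$ such that infinitely many runs of $P_j$ visit row $r$, with $\rho_j=\infty$ if there is none.

**Claim 14** *Each row has type $<\omega^2$. If $K_r\neq\emptyset$, then $J(K_r)\subseteq\bigcup_iJ(L_i)$.*

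PROOF. At most $N_r$ pieces of $K_r$ are never closed. So $K_r$ consists of finitely many pieces, each computably embeddable in some $L_i$, followed by a tail of pieces that are all eventually closed. Within the tail, we can compute the number of predecessors of an element by waiting until its piece and all earlier pieces of the tail are closed. Thus the tail embeds computably in $\omega$. Now use Lemma 4. □ (CLAIM 14)

**Claim 15** *For each $i$, infinitely many rows contain a piece computably isomorphic to $L_i$.*

PROOF. Let $r_0<r_1<\cdots$ be the $r$ for which $B_r$ is infinite. Exactly $n$ of the sets $B_q$, $q<r_n$, are infinite. Hence, if $2j>n$, only finitely many triples $(j,x,r_n)$ are ever served.

Call $n$ *spoiled* if $\rho_j=r_n$ for some $j\le n/2$. Each $j$ spoils at most one $n$, so at most $m+1$ of the numbers $0,\ldots,2m$ are spoiled. Thus infinitely many $n$ are unspoiled.

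Take an unspoiled $n$ with $r=r_n\ge i$, and put $S=\{j\le r:\rho_j<r\}$. If $j\le r$ and $j\notin S$, then either $\rho_j>r$, or $\rho_j=r$ and $2j>n$. In both cases only finitely many triples $(j,x,r)$ are served. So worker $(i,S)$ has a last piece. For every $m$, both conditions of step 2 eventually hold for this worker. Its last piece is therefore a complete copy of $L_i$. □ (CLAIM 15)

By the two claims, $L$ has type $\omega^2$ and $\bigcup_iJ(L_i)\subseteq J(L)$. Now let $g\in J(L)$ be bounded by $P_j$. If $\rho_j=r<\infty$, then $g\in J(K_r)$ by Lemma 4(b), and Claim 14 applies. One case remains.

**Claim 16** *If $\rho_j=\infty$, then $g\in J(B)$.*

PROOF. All runs mentioned are runs of $P_j$ unless stated otherwise. Fix $r^*\ge j$ such that at least $2j$ of the sets $B_q$, $q<r^*$, are infinite. Fix $x_0$ such that no run $y\ge x_0$ visits a row below $r^*$. Whenever such a run visits a row $r$, the triple $(j,y,r)$ is eventually served.

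We define a procedure $Q$ on inputs $x\ge x_0$. On smaller inputs it behaves as on $x_0$. At the end of each stage, let $r$ be the lowest row, if any, visited so far by a run $y\ge x$. Let $y$ be the first such run to have visited it, taking the least in case of a tie. If $(j,y,r)$ has been served, $Q$ emits the latest pair of run $y$, unless it has already done so.

The choice of $y$ changes only when $r$ decreases, so the counters of $Q$ strictly decrease. Both $r$ and $y$ settle, and the final triple is served. Hence $Q(x)=P_j(y)\ge g(x)$.

We now name the blocks of this run of $Q$. Suppose it first emits in row $r$ with block $l$. Let $E_r$ be the set of elements $\le l$ that are in $K_r$ at this time. Enough elements have appeared in $B_r$ for us to fix an increasing map $E_r\to B_r$. Use this map to name the blocks that lie in $E_r$, and leave the other blocks in row $r$ unnamed. The $B_r$ are ordered like the rows, so the names strictly decrease.

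An unnamed block in row $r$ is added later, and below $l$. Each worker $(i,S)$ with $j\notin S$ was restarted when $(j,y,r)$ was served. That was after run $y$ first visited the row, so the worker's pieces since then lie above $l$. Thus every unnamed block is added by a worker with $j\in S$.

As long as $Q$ can emit in row $r$, only runs with inputs $<x$ have visited lower rows. By step 2, each worker with $j\in S$ has then added at most $x$ elements. So at most $xN_r$ blocks in row $r$ are unnamed.

If the first emission of $Q$ is in row $r'$, at most $x(N_0+\cdots+N_{r'})$ blocks are unnamed in all. By Lemmas 5 and 4, $g\in J(B+\omega)=J(B)$. □ (CLAIM 16) □ (LEMMA 13)

**Theorem 17 (Union Theorem)** *Let $U\subseteq O$ be a c.e. set of notations for infinite ordinals, at least one of which is $\ge\omega^3$. Then there is a notation $v$ for $\omega^3$ such that $J(A(v))=\bigcup_{u\in U}J(A(u))$, and hence*
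$$\mathbf{Lim}_v\mathbf{Mex}=\bigcup_{u\in U}\mathbf{Lim}_u\mathbf{Mex}.$$

PROOF. Put $X=\bigcup_{u\in U}J(A(u))$. Some $A(u)$ with $u\in U$ has an initial segment $B$ of type $\omega^2$, and $J(\omega)\subseteq J(B)\subseteq X$. Applying Corollary 12 to every $A(u)$, $u\in U$, gives a uniform sequence of orders $L_i$ of type $\omega$ with $\bigcup_iJ(L_i)=X$. Lemma 13 gives an order $L$ of type $\omega^2$ with $J(L)=X$. Now apply Lemma 7. □

Taking $U=\{u\}$ gives our first main result.

**Theorem 18 (Collapse Theorem)** *For every $u\in O$ with $|u|\ge\omega^3$, there is a notation $v$ for $\omega^3$ such that $\mathbf{Lim}_v\mathbf{Mex}=\mathbf{Lim}_u\mathbf{Mex}$.*

We turn to lower bounds. They rest on the fact that, in an order of type $\omega$, different procedures can always be spliced together.

**Lemma 19 (Splicing Lemma)** *Let $L$ be an order of type $\omega$, and let $A_0,A_1,\ldots$ be a uniform sequence of orders. Suppose there are uniformly lim-computable functions $g_n\in J(L)-J(A_n)$. Then $J(L)\not\subseteq\bigcup_nJ(A_n)$.*

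PROOF. Write $P_i$ for $P^L_i$, and $H_{n,e}$ for $H^{A_n}_e$. Let $g_{n,s}$ be a computable approximation to $g_n$. Arrange the *strategies* $(n,e,i)$ in a priority list of type $\omega$.

Each strategy keeps a list of *attempts* $(y,z)$, where $y$ is the stage at which the attempt was made. The attempt's *run* is run $z$ of $P_i$, and its *initial block* is the block of that run at stage $y$. The attempt *appears to fail* at stage $s$ if $g_{n,s}(z)$ is at most the present guess of $H_{n,e}$ on $y$. The *floor* of a strategy is the greatest initial block on the lists of higher priority, or the least element of $L$ if there is none.

At stage $s$, the highest-priority strategy among the first $s$ to which one of the following clauses applies *acts*, by the first such clause. All lists of lower priority are then erased.

1. The run of one of its attempts is in a block at or below its floor. It erases its list.
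2. The run of one of its attempts has emitted at stage $s$. It leaves its list unchanged.
3. All its attempts appear to fail, and there is a $z$, larger than any it has ever used, with two properties. Run $z$ of $P_i$ is in a block above the floor, and every run $z'\le z$ of $P_i$ has a present guess $\ge g_{n,s}(z')$. It appends $(s,z)$ for the least such $z$.

At the end of each stage, the runs of all listed attempts are above their strategies' floors.

*Each strategy acts finitely often.* Suppose $(n,e,i)$ is the highest-priority strategy that does not. Its floor is eventually constant. It must act infinitely often by clause 3, so $P_i$ bounds $g_n$. Only finitely many runs of $P_i$ reach a block at or below the floor. Otherwise, since there are finitely many such blocks, Lemma 4 would give $g_n\in J(1)\subseteq J(A_n)$.

So clause 1 applies finitely often, and the list grows into an infinite computable sequence $(y_k,z_k)$ with $z_k\ge k$. Each of these attempts appears to fail infinitely often. Hence $g_n(k)\le g_n(z_k)\le H_{n,e}(y_k)$ for all $k$. This puts $g_n$ in $J(A_n+1)=J(A_n)$, a contradiction.

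*If $P_i$ bounds $g_n$, then the final list of $(n,e,i)$ has an attempt $(y,z)$ with $g_n(z)>H_{n,e}(y)$.* As above, almost all runs of $P_i$ stay above the final floor. If there were no such attempt, clause 3 would apply at all large stages.

We now define an $\omega\cdot L$-procedure $G$. On input $x$, at the end of each stage $s\ge x$, select from each list its last attempt $(y,z)$ with $y\le x$, if it has one. The guess of $G$ is the maximum of the present guesses of the selected runs. Its counter is the present counter of the selected run of lowest priority. $G$ emits this pair whenever it is new. Once nothing is selected, nothing is selected later, and $G$ stops. If that happens already at stage $x$, it first emits $0$ with any counter.

Suppose the pair changes at stage $s$, and let $q$ be the strategy that supplied the old counter. If the list of $q$ survives stage $s$, then no higher-priority strategy acted. By clause 2, the change is then due to an emission of the selected run of $q$, so the counter decreases. If the list of $q$ is erased, the new block is at or below the old floor of $q$, and the old block was above that floor. So $G$ is indeed a total $\omega\cdot L$-procedure.

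Put $g(x)=\min_{x'\ge x}G(x')$. Then $g\in J(L)$. Given $n$ and $e$, choose $i$ such that $P_i$ bounds $g_n$, and take $(y,z)$ on the final list of $(n,e,i)$ with $g_n(z)>H_{n,e}(y)$. For every $x'\ge y$, the attempt selected from this list has second component $z'\ge z$. So $G(x')\ge P_i(z')\ge g_n(z)$. Therefore $g(y)>H_{n,e}(y)$. Since $e$ and $n$ were arbitrary, $g$ is in no $J(A_n)$. □

**Corollary 20** *If $L$ has type $\omega$ and $J(L)\subseteq J(A_1)\cup\cdots\cup J(A_k)$, then $J(L)\subseteq J(A_m)$ for some $m$.*

PROOF. Otherwise choose $g_m\in J(L)-J(A_m)$ for each $m$. By Lemma 6 we may take these to be lim-computable. Repeat the $A_m$ and $g_m$ periodically, and apply Lemma 19. □

**Lemma 21** *For each $k\geq 1$ there are orders $L_0,\ldots,L_k$ of type $\omega$ such that $J(L_m)\not\subseteq J(L_n)$ whenever $m\ne n$.*

PROOF. We use a Friedberg–Muchnik argument. We build $L_m=C_{m,0}+C_{m,1}+\cdots$ and an $\omega\cdot L_m$-procedure $G_m$. For $m\ne n$, requirement $(m,n,e)$ is that $P^{L_n}_e$ does not bound $G_m$. Stage $s$ has three steps.

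1. For each $m$, start $C_{m,s}$ with one element. In this block, run $s$ of $G_m$ emits the present guess of run $s-1$, or $0$ if $s=0$.
2. The highest-priority requirement without a witness takes the witness $s$.
3. Find the highest-priority $(m,n,e)$, if any, with a witness $x$ on which the present guess of $P^{L_n}_e$ is at least that of $G_m$. This requirement *acts*. It adds an element at the bottom of $C_{m,x}$. In that block, all runs $y\in[x,s]$ of $G_m$ emit one common guess, larger than every guess seen so far. All lower-priority requirements lose their witnesses.

Witnesses increase along the priority list. So, in step 3, no requirement with a witness below $x$ has acted since $x$ was assigned. The runs $y\in[x,s]$ of $G_m$ are therefore in $C_{m,x}$ or higher, and their counters decrease. At every stage, the present guesses of $G_m$ are non-decreasing in the input.

Suppose the requirements above $(m,n,e)$ have stopped acting, and $(m,n,e)$ acts at stage $s$ with its permanent witness $x$. Then $C_{n,0}+\cdots+C_{n,s}$ never grows again, and run $x$ of $P^{L_n}_e$ is confined to these finitely many blocks. It emits finitely often, so $(m,n,e)$ acts finitely often. By induction, every requirement acts finitely often and is met. Each $C_{m,x}$ is finite, so $L_m$ has type $\omega$. Thus $G_m\in J(L_m)-J(L_n)$. □

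**Theorem 22** *Let $v$ be a notation for a limit ordinal. Then $\bigcup_{v'<_ov}\mathbf{Lim}_{w^{v'}}\mathbf{Mex}$ is a parsimony criterion of rank $\omega^3$.*

PROOF. Take a computable sequence $\underline0<_ov_0<_ov_1<_o\cdots$ cofinal below $v$. Put $u_n=w^{v_n}$, $A_n=A(u_n)$ and $X=\bigcup_nJ(A_n)$. By Theorem 17, the union is given by a notation $u^*$ for $\omega^3$ with $J(A(u^*))=X$.

Suppose it is also given by some $u$ with $|u|<\omega^3$. By Fact 2, $|u|$ is infinite. By Lemmas 7 and 8, $J(A(u))=X$. Since $A(u)$ has type $<\omega^2$, Lemma 4 gives $X=J(1)\cup J(K_1)\cup\cdots\cup J(K_t)$ for some $t\ge0$ and orders $K_r$ of type $\omega$. Define
$$g_n(x)=1+\max\{H^{A_m}_e(y): m\le n,\ e\le x,\ y\le x\}.$$
These functions are non-decreasing and uniformly lim-computable. Also $g_n\le g_{n+1}$, and $g_n\notin J(A_n)$ because $g_n(e)>H^{A_n}_e(e)$ for all $e$.

Regard the counters of $H^{A_m}_e$ as notations $\le_ou_m$, the first of them being $u_m$. By Fact 2(d), the natural sum of the finitely many present counters involved in $g_n(x)$ is $<_ou_{n+1}$. It decreases whenever one of them does. So $g_n\in J(A_{n+1})\subseteq X$.

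No $g_n$ is in $J(1)$. Hence some $J(K_r)$ contains infinitely many $g_n$, and therefore all of them. Lemma 19 gives $J(K_r)\not\subseteq X$, a contradiction. □

**Theorem 23 (Rank Theorem)** *An ordinal is the rank of a parsimony criterion if and only if it is $0$, $\omega$, $\omega^3$, or $\omega^2\cdot k$ with $1\le k<\omega$.*

PROOF. We first show that every criterion $\mathbf{Lim}_u\mathbf{Mex}$ has a notation for a listed ordinal $\le|u|$.

- If $|u|$ is finite, use Fact 2(b).
- If $\omega\le|u|<\omega^2$, then $A(u)$ is finite. So $J(A(u))=J(1)$, and the criterion is $\mathbf{Lim}_w\mathbf{Mex}$.
- If $\omega^2\cdot k\le|u|<\omega^2\cdot(k+1)$ with $k\geq1$, then $A(u)$ is an order $L$ of type $\omega\cdot k$ followed by finitely many elements. So $J(A(u))=J(L)$, and Lemma 7 gives a notation for $\omega^2\cdot k$.
- If $|u|\ge\omega^3$, use Theorem 18.

Hence every rank is listed. Conversely, $\mathbf{Mex}$ has rank $0$, and $\mathbf{Lim}_w\mathbf{Mex}$ has rank $\omega$ by Fact 2. Theorem 22 provides rank $\omega^3$.

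For $k\ge1$, take $L_0,\ldots,L_k$ from Lemma 21, and put $L=L_1+\cdots+L_k$. By Lemma 7, $\mathbf{Mex}[L]$ is given by a notation for $\omega^2\cdot k$. Suppose it is also given by some $u$ with $|u|<\omega^2\cdot k$. It includes $\mathbf{Lim}_w\mathbf{Mex}$, so $|u|$ is infinite. By Lemmas 8 and 4,
$$J(L_1)\cup\cdots\cup J(L_k)=J(1)\cup J(K_1)\cup\cdots\cup J(K_t)$$
for some $t<k$ and orders $K_r$ of type $\omega$.

By Corollary 20, each $J(K_r)$ is included in some $J(L_{m_r})$. Also $J(1)\subseteq J(L_0)$. Choose $m\in\{1,\ldots,k\}$ different from $m_1,\ldots,m_t$. Then $J(L_m)\subseteq\bigcup_{n\ne m}J(L_n)$. By Corollary 20 again, $J(L_m)\subseteq J(L_n)$ for some $n\ne m$. This contradicts Lemma 21. □

## 4 Further Results and Future Work

The levels of the Strong Hierarchy have smaller rank than the unions of Theorem 22. For them, Ershov's device of giving each run a private chain [Ers68] turns out to add no power.

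**Theorem 24** *If $|v|\ge2$, then $\mathbf{Lim}_{w^v}\mathbf{Mex}$ has rank $\omega^2$.*

PROOF. By Fact 2(c) and the first two cases in the proof of Theorem 23, the rank is at least $\omega^2$.

Put $A=A(w^v)$, and identify $\omega\cdot A$ with $\{z:z<_ow^v\}$. The order $A$ has no greatest element. Enumerate the pairs $(e,x)$ such that run $x$ of $P^A_e$ emits something. Let $C_t$ be the finite set of blocks of the $t$-th such run. Then $L=C_0+C_1+\cdots$ is an order of type $\omega$. Moving the $t$-th run into the summand $C_t$ shows that $J(A)\subseteq J(L)$.

Conversely, suppose a run of an $\omega\cdot L$-procedure begins in $C_t$. We know the greatest element of each $C_r$. So we can compute some $a<_ow^v$ above all of $\omega\cdot C_0,\ldots,\omega\cdot C_t$. Replace a counter $z$ in the summand $\omega\cdot C_r$ by $a\oplus\cdots\oplus a\oplus z$, with $r$ copies of $a$. By Fact 2(d), this is an increasing map from $\omega\cdot(C_0+\cdots+C_t)$ into $\omega\cdot A$. Hence $J(L)=J(A)$, and Lemma 7 gives the required notation for $\omega^2$. □

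In passing, this settles a point left open in [ACJS04, Section 4.2]. There are $u$ and $v$ with $\mathbf{Lim}_u\mathbf{Mex}\subset\mathbf{Lim}_v\mathbf{Mex}$ and $|u|>|v|$. Take $u=w^{\underline3}$, and let $v$ be a notation for $\omega^2$ that gives $\mathbf{Lim}_{w^{\underline4}}\mathbf{Mex}$.

We leave two questions open. First, which sets of ordinals have the form $\{|v|:\mathbf{Lim}_v\mathbf{Mex}=\mathbf{Lim}_u\mathbf{Mex}\}$? The Rank Theorem determines only their least elements. Second, rank can be defined in the same way for the levels of the Ershov hierarchy. Are those ranks bounded by a constructive ordinal? Our proofs repeatedly let a run on a larger input stand in for a run on a smaller one. That is legitimate for bounding a non-decreasing function, but not for computing a set.
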